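\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\p{\mathbb P}
\def\S{\mathcal S}
\def\A{\mathscr A}
\def\cE{\mathcal E}
\def\cD{\mathcal D}
\def\cR{\mathcal R}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\La{\Lambda}
\def\veps{\varepsilon}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Integral tests for recurrence and stability of hybrid systems with measurable state-dependent switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give necessary and sufficient conditions for recurrence, positive recurrence, exponential recurrence and stability in probability of one-dimensional stochastic hybrid systems with finitely many regimes. The switching rates are bounded and uniformly irreducible, and are otherwise arbitrary Borel functions of the state. The coefficients are Lipschitz. The noise does not vanish away from the equilibrium, but it need not be uniformly elliptic. The conditions are the tests of Feller and Kac--Krein for a scalar diffusion built from one solution of a linear ODE system. They follow from a comparison of the non-reversible hybrid system with a birth-death chain, which also holds in higher dimension when, in addition, one regime has uniformly nondegenerate multiplicative noise. For two classes of slowly varying systems we evaluate the tests explicitly. The formula contains a geometric term, which can make a system transient although each of its frozen rate matrices gives an exponentially recurrent system.
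\end{abstract}

\section{Introduction}

A stochastic hybrid system, or regime-switching diffusion, couples a diffusion with a jump process that selects its coefficients. Such systems are used in finance, biology and control; see the monograph \cite{YZ}. Their long time behavior cannot be read off from the individual regimes \cite{PS,PP}. It is least understood when the switching rates depend on the continuous state.

For state-dependent switching the literature mainly offers sufficient conditions. They come from comparison with a state-independent chain or from Lyapunov functions; see \cite{CH,Sh15,SX,YZ}. Shao, Wang and Wu \cite{SWW} pointed out that these methods lose sharpness, and proposed to approximate the rates by step functions. They proved convergence on bounded time intervals. They also obtained criteria for ergodicity and stability when the rates are constant near infinity or near the equilibrium, or converge at infinity. Their criteria depend on the sign of an averaged drift. They leave open the case where this average is zero, and the case where the rates have no limit.

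For a scalar diffusion the corresponding questions have complete answers. Feller's tests decide recurrence and ergodicity, and the condition of Kac--Krein and Muckenhoupt decides exponential ergodicity; see \cite{Fel,KK,Muc} and \cite[Chapter 5]{Chen}. That theory uses reversibility, which hybrid systems usually lack. In this work we show that the same tests nevertheless hold for hybrid systems.

Precisely, let $\S=\{1,\dots,N\}$, and let $(X_t,\La_t)\in\R^d\times\S$ satisfy
\begin{equation}\label{sde}
\d X_t=b(X_t,\La_t)\,\d t+\sigma(X_t,\La_t)\,\d B_t,
\end{equation}
where $\La_t$ jumps from $i$ to $j$ at rate $q_{ij}(X_t)$. Write $b_i=b(\cdot,i)$, $\sigma_i=\sigma(\cdot,i)$, $a_i=\sigma_i\sigma_i^*$ and $q_{ii}=-\sum_{j\ne i}q_{ij}$. The generator is
\[
(\A f)_i=\tfrac12\mathrm{tr}(a_i\nabla^2f_i)+b_i\cdot\nabla f_i+\sum_jq_{ij}f_j .
\]
Throughout, the coefficients are Lipschitz, the rates are bounded, Borel and uniformly irreducible, and $a_i$ is positive definite in the region under study (Assumption A below). Our results are the following.

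\begin{enumerate}
\item Let $d=1$. Take any nonzero nonnegative solution $(m_i)$ of the stationary Fokker--Planck system with zero total current, and put
\[
\bar m=\sum_im_i,\qquad \ell=\max_i\big(|b_i|+|\sigma_i|\big).
\]
Then the system is recurrent, positive recurrent, or exponentially recurrent at $+\infty$ if and only if, respectively,
\[
\int_{x_0}^\infty\frac{\d u}{\ell^2\bar m}=\infty,\qquad \int_{x_0}^\infty\bar m\,\d u<\infty,\qquad
\sup_{x>x_0}\int_{x_0}^x\frac{\d u}{\ell^2\bar m}\int_x^\infty\bar m\,\d u<\infty .
\]
The last quantity also gives a two-sided estimate of the exponential rate, truncated at $1$. At an equilibrium, the first test decides stability in probability (Theorem \ref{thm-main}).

\item These tests come from a comparison with a birth-death chain (Theorem \ref{thm-comp}). The comparison holds for $d\ge2$ as well, if one regime satisfies $a_i(x)\ge a_*|x|^2\,\mathrm{Id}$. Under this condition it covers rates that take different values on cones meeting at the equilibrium, a case left aside in \cite[Remark 4.5]{SWW}.

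\item In general $m$ has no closed form. For slowly varying systems that can move in both radial directions, and that are homogeneous with rates given cone by cone if $d\ge2$, we evaluate the tests in terms of the frozen systems (Theorem \ref{thm-wkb}). This settles the borderline cases of the nonlinear example in \cite{SWW} when all noise coefficients are nonzero. It also shows that step approximations with finitely many thresholds can predict the wrong long time behavior.
\end{enumerate}

The closest earlier results concern random walks on a strip. Bolthausen and Goldsheid \cite{BG00,BG08} and Dolgopyat and Goldsheid \cite{DG} analyze such walks through matrix products and an associated potential, for stationary or uniformly elliptic environments. Recurrence criteria in terms of matrix series appear in \cite{HZZ}. Georgiou and Wade \cite{GW} and Lo and Wade \cite{LW} classify walks whose transition law converges and whose averaged drift is of order $1/x$. In our setting there is no stationarity and no limit. There is also no uniform Harnack inequality: at its natural scale, even a switching Ornstein--Uhlenbeck process has vanishing noise.

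The proof starts from the observation that, at each point, the fastest regime carries the process a definite distance in at least one direction. This permits the splitting construction of Athreya--Ney and Nummelin \cite{AN,Num} on every level. We then show that the chain of regeneration levels satisfies a sector condition and has a Dirichlet form comparable to that of a birth-death chain. The use of a sector condition to compare capacities is known; see \cite{GL}.

The paper is organized as follows. Section 2 establishes the comparison with birth-death chains. Section 3 derives the integral tests in dimension one. Section 4 treats slowly varying systems and gives examples.

\section{Comparison of hybrid systems with birth-death chains}

We study one \emph{end} $I$ of the state space at a time. If $d=1$, then $I=(x_*,x_\infty)$ with $x_\infty=+\infty$ or $x_\infty=0$; the mirror images of these ends are treated by reflection. If $d\ge2$, then $I=\{|x|>r_*\}$ or $I=\{0<|x|<r_*\}$, with $r_*>0$. For an end at the origin we always suppose that $b_i(0)=0$ and $\sigma_i(0)=0$ for all $i$.

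\medskip
\noindent\textbf{Assumption A}. There are constants $K\ge1$ and $q_*>0$ such that:
\begin{itemize}
\item[(A1)] $|b_i(x)-b_i(x')|+|\sigma_i(x)-\sigma_i(x')|\le K|x-x'|$ for all $x,x'$ and $i$.
\item[(A2)] The rates are Borel and $|q_{ii}|\le K$. There is a strongly connected directed graph on $\S$ such that $q_{ij}\ge q_*$ on $I$ for each of its edges $(i,j)$.
\item[(A3)] $a_i(x)$ is positive definite for $x\in I$ and $i\in\S$. If $d\ge2$, there are also $i_*\in\S$ and $a_*>0$ with $a_{i_*}(x)\ge a_*|x|^2\,\mathrm{Id}$ on $I$.
\end{itemize}

The process is constructed by interlacing, as in \cite[Section 2]{SWW}. A Poisson clock of rate $K$ runs independently of $B$, and at each ring the regime moves from $i$ to $j\neq i$ with probability $q_{ij}(X_t)/K$. This gives a strong Markov process. The irreducible step rates of \cite{SWW} satisfy (A2) on every sufficiently small end.

Fix a base point $x_0\in I$ and define the height
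\[
H(x)=\int_{x_0}^x\frac{\d u}{\ell(u)}\quad(d=1),\qquad H(x)=\pm\log\frac{|x|}{|x_0|}\quad(d\ge2).
\]
The sign is chosen so that $H\to\infty$ at the end. For $d=1$ this holds because $\ell$ is $K$-Lipschitz. We take $x_0$ far enough into the end that $H$ takes the value $-1$ on $I$. Put
\[
\tau=\inf\{t: H(X_t)\le0\},\qquad
\lambda(x_0)=\sup\{\lambda>0:\E_z\e^{\lambda\tau}<\infty\text{ for all }z\},
\]
where $z=(x,i)$ ranges over points of positive height and $\sup\emptyset=0$. The end is \emph{recurrent} if $\p_z(\tau<\infty)=1$ for all such $z$, and \emph{transient} otherwise. It is \emph{positive recurrent} if $\E_z\tau<\infty$ for all such $z$, and \emph{exponentially recurrent} if $\lambda(x_0)>0$.

The origin is \emph{stable in probability} if $\p_{(x,i)}(\sup_t|X_t|>\veps)\to0$ as $x\to0$, for all $\veps>0$ and $i$. It is \emph{asymptotically stable in probability} if, in addition, $\p_{(x,i)}(X_t\to0)\to1$.

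\begin{remark}
Suppose that (A2) holds and all $a_i$ are positive definite on the whole of $\R^d$. Then the transition probabilities dominate a multiple of those of a nondegenerate system with constant irreducible rates, so compact sets are small. By the standard theory \cite{MT,DMT}, Harris recurrence, ergodicity and exponential ergodicity in total variation then amount to recurrence, positive recurrence and exponential recurrence of all ends at infinity.
\end{remark}

A sequence of \emph{levels} consists of sets $E_n$, $n\ge-2$, moving monotonically to the end. Each $E_n$ is the product with $\S$ of a point ($d=1$) or of a sphere centered at $0$ ($d\ge2$), and $E_0=\{H=0\}\times\S$. Let $\eta$ be the exit time from the region between $E_{n-1}$ and $E_{n+1}$. For $z\in E_n$ let $P(z,\cdot)$ be the exit distribution. We call the levels \emph{regular} if there is $\gamma\in(0,1/2)$ such that, for all $n\ge-1$ and $z,z'\in E_n$:
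\begin{itemize}
\item[(R1)] $P(z,\cdot)\ge2\gamma\nu_n$ for some probability measure $\nu_n$ not depending on $z$;
\item[(R2)] $P(z,E_{n\pm1})>0$ and $P(z,\cdot)\le C_nP(z',\cdot)$ for some $C_n<\infty$;
\item[(R3)] $\p_z(\eta\ge\gamma)\ge\gamma$, and $\p(\eta\le1/\gamma)\ge\gamma$ from every starting point of the region.
\end{itemize}
No uniformity in $n$ is required in (R2), and $\nu_n$ may be carried by one of the two neighboring levels.

\begin{lemma}\label{lem-reg}
Let Assumption A hold and let $h=1/(100K)$. The levels $E_n=\{H=nh\}\times\S$ satisfy (R1)--(R3) for $n\ge-10$. If $d\ge2$, then $P(z,E_{n\pm1})\ge\gamma$ for $z\in E_n$. If $d=1$, then $\gamma$ depends only on $N,K,q_*$, and for each $n$ there is a sign $\veps_n$ such that
\begin{equation}\label{fast}
P(z,E_{k+\veps_n})\ge\gamma,\qquad z\in E_k,\quad |k-n|\le2 .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Case 1}: $d=1$. Let $H(x_n)=nh$ and use the variable $u=(x-x_n)/\ell(x_n)$. The function $\log\ell$ is $K$-Lipschitz in the height. Hence the points $x_{n-3},\dots,x_{n+3}$ lie in $\{|u|\le1/(4K)\}$, with spacings between $h/2$ and $2h$. On the window spanned by these points the rescaled coefficients are $K$-Lipschitz and bounded by $2$. At $u=0$ some regime $i$ has $|b_i|+|\sigma_i|=1$. So there is a sign $\veps_n$ such that either $\veps_nb_i\ge1/4$ on the whole window, or $|\sigma_i|\ge1/4$ on the whole window.

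Start from $E_k$ with $|k-n|\le2$. The rates outside $I$ play no role, so we may suppose that (A2) holds everywhere. By following a path in the graph, the regime visits $i$ before time $t\le1$ with probability at least $ct^{N-1}$. The position moves by $h/4$ before time $t$ with probability at most $C\e^{-c/t}$. Fix a small $t$. Then, with probability bounded below, regime $i$ is reached while the position is still at distance at least $h/4$ from both $E_{k-1}$ and $E_{k+1}$.

Let $\mathcal L^{(i)}$ generate the diffusion in the fixed regime $i$. For a large absolute constant $M$ we have $\mathcal L^{(i)}\e^{M\veps_nu}\ge c>0$ on the window. By optional stopping, this diffusion has bounded mean exit time, and it exits at $x_{k+\veps_n}$ with probability bounded below. It therefore does so before a fixed time $t_1$ with probability bounded below. Independently, the clock is silent during that time with probability $\e^{-Kt_1}$. This proves \eqref{fast}, and (R1) with $\nu_n$ the point mass at $(x_{n+\veps_n},i)$.

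The same argument from an arbitrary starting point gives the second part of (R3). The displacement bound gives the first part. Since $\sigma_j\ne0$ for every $j$, each of the $2N$ exit states has positive probability, which gives (R2).

\textbf{Case 2}: $d\ge2$. Rescale by the radius of $E_n$. The coefficients become uniformly bounded and Lipschitz, and regime $i_*$ is uniformly elliptic. The argument above, with $i=i_*$ and the functions $\e^{\pm M|x|}$, gives (R3) and $P(z,E_{n\pm1})\ge\gamma$.

For continuous $\varphi\ge0$, the function $x\mapsto\E_x[\e^{-K\eta}\varphi(X_\eta)]$, computed in the fixed regime $i_*$, solves $(\mathcal L^{(i_*)}-K)u=0$. By Harnack's inequality its values on a smaller annulus are uniformly comparable. This gives (R1). Finally, for a uniformly elliptic, cooperative and irreducibly coupled system with bounded coefficients, all components of a nonnegative solution are comparable on compact subsets of a connected domain \cite{AGM}. This gives (R2).
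\end{proof}

For the rest of this section fix regular levels. A sequence of finite measures $\pi_n$ on $E_n$, $n\ge0$, not all zero, is \emph{balanced} if
\begin{equation}\label{bal}
\pi_n=(\pi_{n-1}+\pi_{n+1})P\big|_{E_n}\quad(n\ge1),\qquad
c_n:=\pi_nP(E_{n+1})=\pi_{n+1}P(E_n)\quad(n\ge0).
\end{equation}
By (R2) all $c_n$ are positive. For $n\geq 1$ put
\[
v_n=\pi_n(E_n)=c_{n-1}+c_n,\qquad s_n=\sum_{k=0}^{n-1}\frac1{c_k},\qquad\text{and let}\quad \delta^\sharp=\sup_{n\ge1}s_n\sum_{l\ge n}v_l\ \ge1 .
\]

Balanced sequences exist. Consider the chain with kernel $P$ on $E_{-1}\cup\dots\cup E_R$, modified to stay put instead of leaving this set. By (R1) and (R2), an average of its iterates satisfies Doeblin's condition, so it has a finite invariant measure. This measure satisfies \eqref{bal} for $n<R$. Normalize it to give mass $1$ to $E_0$. By (R2), its restriction to each $E_n$, $n\ge0$, is dominated by a finite measure that does not depend on large $R$. A weak$^*$ limit of the densities as $R\to\infty$ is balanced.

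\medskip
We now describe the regeneration construction. Let $(Z_t)_{t=0,1,\dots}$ be the chain with kernel $P$, and let $T$ be its hitting time of $E_0$. Given a balanced sequence and $R\ge2$, put
\[
\alpha=\pi_0P|_{E_1}/c_0,\qquad \alpha_R=\pi_RP|_{E_{R-1}}/c_{R-1},\qquad p_R=\p_\alpha(Z\text{ hits }E_R\text{ before }E_0).
\]
Collapse $E_0$ and $E_R$ to single points $0$ and $R$, from which the chain jumps with laws $\alpha$ and $\alpha_R$. The collapsed chain has the invariant measure
\[
\hat\pi=c_0\delta_0+\pi_1+\dots+\pi_{R-1}+c_{R-1}\delta_R .
\]
When working with this chain we set $v_0=c_0$, $v_R=c_{R-1}$, $\nu_0=\alpha$ and $\nu_R=\alpha_R$.

Before each step toss an independent coin with success probability $\gamma$. After a success at level $n$, draw the next state from $\nu_n$. After a failure, draw it from $\tilde P/(1-\gamma)$, where $\tilde P=P-\gamma\nu_n\ge P/2$. A success is called a \emph{regeneration}, and the path from one regeneration to the next is called a \emph{segment}. The levels of successive regenerations form an irreducible chain on $\{0,\dots,R\}$ with kernel
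\[
\Gamma(n,l)=\gamma\sum_{t\ge0}\nu_n\tilde P^t(E_l).
\]
Iterating $\hat\pi=\gamma\sum_nv_n\nu_n+\hat\pi\tilde P$ gives
\begin{equation}\label{split}
\hat\pi=\gamma\sum_nv_n\sum_{t\ge0}\nu_n\tilde P^t ,
\end{equation}
so $v$ is invariant for $\Gamma$. With $\nabla f_k=f_{k+1}-f_k$, define
\[
\cE(f,g)=\sum_{n,l}v_n\Gamma(n,l)(f_n-f_l)g_n,\qquad \cD(f)=\sum_{k=0}^{R-1}c_k(\nabla f_k)^2 .
\]
In this section the constants implicit in $\lesssim$ and $\asymp$ depend only on $\gamma$.

\begin{lemma}\label{lem-sector}
For all $f$ and $g$,
\begin{equation}\label{sector}
\cD(f)\le\frac4\gamma\,\cE(f,f),\qquad |\cE(f,g)|\lesssim\cD(f)^{1/2}\cD(g)^{1/2}.
\end{equation}
Moreover, $c_0p_R\asymp1/s_R$.
\end{lemma}

\begin{proof}
Call $\{k,k+1\}$ the edge $k$. Let $\mathbf P_n$ be the law of a segment started at level $n$, and put
\[
u_k=\sum_nv_n\mathbf P_n(\text{the segment crosses edge }k).
\]
By \eqref{split}, $2c_k=\gamma\sum_nv_n\mathbf E_n[\text{number of crossings of edge }k]$. Given that there is a crossing, the mean number of crossings lies between $1$ and $1/\gamma$. Hence
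\begin{equation}\label{uc}
\gamma u_k\le2c_k\le u_k .
\end{equation}

A segment that reaches a level $l\ne n$ ends at its first visit to $l$ with probability $\gamma$. A segment that crosses edge $k$ visits both $k$ and $k+1$. Therefore
\[
\mathbf P_n(\text{crosses edge }k)(\nabla f_k)^2\le\frac2\gamma\sum_{l\in\{k,k+1\}}\Gamma(n,l)(f_l-f_n)^2 .
\]
Multiply by $v_n$ and sum over $n$ and $k$. Since $2\cE(f,f)=\sum_{n,l} v_n\Gamma(n,l)(f_l-f_n)^2$, the first inequality in \eqref{sector} follows from \eqref{uc}.

For the second, put $\epsilon_{nl}(k)=\mathbf 1_{l>k}-\mathbf 1_{n>k}$. Then $f_l-f_n=\sum_k\epsilon_{nl}(k)\nabla f_k$. Invariance of $v$ gives $\sum_{n,l}v_n\Gamma(n,l)\epsilon_{nl}(k)=0$. Thus
\[
\cE(f,g)=-\sum_k\nabla f_k\sum_{n,l}v_n\Gamma(n,l)\epsilon_{nl}(k)(g_n-g_k).
\]
If $\epsilon_{nl}(k)\ne0$, then $|g_n-g_k|\le\sum_j|\epsilon_{nl}(j)||\nabla g_j|$. Hence
\[
|\cE(f,g)|\le\sum_{j,k}F_{jk}|\nabla f_k||\nabla g_j|,\qquad F_{jk}=\sum_{n,l}v_n\Gamma(n,l)|\epsilon_{nl}(j)\epsilon_{nl}(k)| .
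\]
Let $j\le k$. A segment contributing to $F_{jk}$ with $n<l$ crosses edge $j$ and then makes at least $k-j$ further steps without regeneration. It also crosses edge $k$. These segments therefore contribute at most
\[
\min\{(1-\gamma)^{k-j}u_j,\,u_k\}\le(1-\gamma)^{(k-j)/2}\sqrt{u_ju_k}.
\]
The segments with $n>l$ obey the same final bound. So $F_{jk}\lesssim(1-\gamma)^{|j-k|/2}\sqrt{c_jc_k}$, and Young's convolution inequality completes the proof of \eqref{sector}.

Now let $f_l$ be the probability that the $\Gamma$-chain started at $l$ hits $R$ before $0$, and let $g_l=s_l/s_R$, with $s_0=0$. Then $\cD(f)\ge1/s_R=\cD(g)$. Also $\cE(f,f)=\cE(f,g)$, because $f$ is harmonic off $\{0,R\}$ and agrees with $g$ on $\{0,R\}$. By \eqref{sector}, $\cE(f,f)\asymp1/s_R$. On the other hand,
\[
\cE(f,f)=\cE(f,f-1)=c_0\,(\Gamma f)_0 .
\]
Here $(\Gamma f)_0$ is the probability that a regeneration at $0$ is followed by one at $R$ before the next one at $0$. It is at least $\gamma p_R$. It is at most $p_R/\gamma$, since on average $1/\gamma$ excursions from $0$ separate two regenerations at $0$.
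\end{proof}

\begin{theorem}\label{thm-comp}
Let Assumption A hold. Take any regular levels, for instance those of Lemma \ref{lem-reg}, and any balanced sequence.
\begin{itemize}
\item[(i)] The end is recurrent if and only if $\sum_n1/c_n=\infty$.
\item[(ii)] It is positive recurrent if and only if $\sum_nc_n<\infty$.
\item[(iii)] It is exponentially recurrent if and only if $\delta^\sharp<\infty$. Moreover, $\lambda(x_0)\wedge1\asymp1/\delta^\sharp$.
\item[(iv)] Suppose it is transient, and fix $k\geq 0$. The probability that the process tends to the end without hitting $E_k$ converges to $1$ as the starting point tends to the end.
\end{itemize}
In particular, if Assumption A holds on each end at the origin, the following are equivalent: the origin is stable in probability; it is asymptotically stable in probability; all these ends are transient.
\end{theorem}

\begin{proof}
We first pass from $\tau$ to $T$. By (R3), the holding times between levels satisfy $\E_z\eta\asymp1$, $\E_z\e^{c\eta}\le2$ and $\E_z\e^{-\eta}\le1-c$, with $c=c(\gamma)>0$. Let $t_n$ be the time of the $n$th step. Chernoff's bound gives
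\[
\p(t_{n\wedge T}>Cn)\le\e^{-n},\qquad \p(T\ge n,\ t_n<c'n)\le\e^{-c'n}.
\]
So $\tau$ and $T$ are finite together and have comparable means, and their critical exponents, truncated at $1$, are comparable. From a point between two levels, the time needed to reach a level also has a uniform exponential moment.

Next, the functions $\p_z(T=\infty)$, $\E_zT$ and $\E_z\e^{\lambda T}$ satisfy $u=Pu$, $u=1+Pu$ and $u=\e^\lambda Pu$, respectively, on levels $n\ge1$. By (R2), the values of each function on one level are comparable. If the first function vanishes at one point, or one of the others is finite at one point, the same therefore holds on all levels $n\geq 1$. So we may choose the initial law freely.

(i) By (R2), the chain cannot visit a level infinitely often without hitting $E_0$. Hence its level tends to infinity on $\{T=\infty\}$, and $p_R\downarrow\p_\alpha(T=\infty)$. Apply Lemma \ref{lem-sector}.

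(ii) Collapse only $E_0$. The measure $c_0\delta_0+\sum_{n\ge1}\pi_n$ is invariant, so it dominates $c_0$ times the occupation measure of an excursion from $0$. Thus $\sum_nc_n<\infty$ implies $\E_\alpha T<\infty$.

Conversely, if the end is recurrent, this occupation measure is invariant too. The difference of the two measures is then invariant and has no mass at $0$. It vanishes, because $0$ is accessible from every state. Let $N_n$ be the number of times $t<T$ at which the level is at least $n$. We have shown that
\begin{equation}\label{occ}
\sum_{l\ge n}v_l=c_0\E_\alpha N_n,\qquad n\ge1 .
\end{equation}
The case $n=1$ completes (ii).

(iii) Suppose that $\E_z\e^{\lambda T}<\infty$ with $0<\lambda\le1$. Let $B_n$ be the mean of $N_n$ when time $0$ is a regeneration at level $n$. From any $z$ at a level $\ge n$, the chain visits level $n$ before $T$. Hence $\E_zN_n\ge\gamma B_n$. Counting $k$-tuples $t_1\le\dots\le t_k$ of times at levels $\ge n$ and using the Markov property, we get $\E_z\binom{N_n+k-1}{k}\ge(\gamma B_n)^k$. With $\beta=1-\e^{-\lambda}$ it follows that
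\[
\infty>\E_z(1-\beta)^{-N_n}\ge\sum_{k\ge0}(\beta\gamma B_n)^k .
\]
So $B:=\sup_nB_n\lesssim1/\lambda$. From any starting point, the mean number of regenerations at a given level before $T$ is at most $B$. The mean number of visits to that level is therefore at most $B/\gamma$.

Start now from $z\in E_n$, and let $t_*$ be the first regeneration time. At that time the level $l$ is at most $n+t_*$. Count separately the times before $t_*$, the later times at levels $\ge l$, and the later times at levels $n,\dots,l-1$. This gives
\[
\E_zN_n\le\E t_*+B+(B/\gamma)\E t_*\lesssim1/\lambda .
\]
By \eqref{occ} and Lemma \ref{lem-sector}, with $p_1=1$, we obtain $\sum_{l\ge n}v_l\lesssim c_0p_n/\lambda\lesssim1/(\lambda s_n)$. Thus $\delta^\sharp\lesssim1/\lambda$.

Conversely, let $\delta^\sharp<\infty$, so that $\sum_nv_n<\infty$. The discrete Hardy inequality \cite{Mic,Chen} states that $\sum_{n\ge1}v_nf_n^2\le4\delta^\sharp\cD(f)$ when $f_0=0$. By \eqref{sector}, for such $f$,
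\[
\cE(f,f)\ge2\beta\sum_{n\geq 1}v_nf_n^2,\qquad \beta:=\gamma/(32\delta^\sharp).
\]
So the Green operator $G$ of the $\Gamma$-chain killed at $0$ has norm at most $1/(2\beta)$ on $L^2(v)$. The lifetime $N'$ of this chain, started at level $2$, satisfies
\[
\E(1-\beta)^{-N'}=\sum_{k\ge0}\beta^k(G^k1)_2\le2\Big(\sum_{n\ge1}v_n/v_2\Big)^{1/2}.
\]
This bound is uniform in $R$. Letting $R\to\infty$, we get the same bound for the number $N''$ of regenerations before $T$. Now
\[
\p(T>t)\le\p(N''\ge\gamma t/2)+\p(\text{fewer than $\gamma t/2$ successes in $t$ tosses}).
\]
Hence $T$ has a finite exponential moment of some order $\gtrsim1/\delta^\sharp$.

(iv) Let $u(z)$ be the probability of hitting $E_k$. By (i), applied to the levels $E_{k+n}$, this probability is less than $1$ somewhere. The numbers $M_n=\sup_{E_n}u$, $n\ge k$, decrease to a limit $M$. By (R1), for $n>k$,
\[
M_n\le\gamma\nu_n(u)+(1-\gamma)M_{n-1},\qquad \inf_{E_n}u\ge\gamma\nu_n(u).
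\]
So $\liminf_n\inf_{E_n}u\ge\gamma M$. On the event that $E_k$ is never hit, the level tends to infinity, and $u(Z_t)\to0$ by L\'evy's zero-one law. Hence $M=0$, which proves (iv).

Finally, a recurrent end at the origin clearly rules out stability. Together with (iv), this proves the last assertion.
\end{proof}

The criteria in (i)--(iii) do not change when finitely many levels are dropped, and $\tau$ is monotone in the base point. So the three recurrence properties do not depend on $x_0$.

\section{Integral tests for one-dimensional hybrid systems with measurable switching}

In this section $d=1$ and Assumption A holds. Implicit constants depend only on $N,K,q_*$. For $m=(m_i):I\to\R^N$ put $A_i=a_im_i/2$. The stationary Fokker--Planck system is the linear ODE
\begin{equation}\label{fp}
A_i'=b_im_i-J_i,\qquad J_i'=\sum_jm_jq_{ji},\qquad i\in\S,
\end{equation}
for locally absolutely continuous $A_i$ and $J_i$. We write $J[m]$ for the vector of currents $(J_i)$. The total current $\sum_iJ_i$ of a solution is constant. A \emph{speed density} is a nonzero nonnegative solution on $I$ with total current zero.

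For a speed density, $\bar m=\sum_im_i$ is strictly positive. Indeed, at a zero of $\bar m$ we would have $A=A'=0$, hence $J=0$, and then $m\equiv0$. Differentiation shows that every solution of \eqref{fp} satisfies
\begin{equation}\label{green}
\Big(\sum_i(A_if_i'+J_if_i)\Big)'=\sum_im_i(\A f)_i,\qquad f\in W^{2,\infty}_{\mathrm{loc}} .
\end{equation}
We use the levels $E_n=\{x_n\}\times\S$ of Lemma \ref{lem-reg}.

\begin{lemma}\label{lem-tent}
A speed density exists. Every speed density $m$ determines a balanced sequence, which extends to the indices $n\ge-5$, such that
\begin{equation}\label{local}
\int_{x_n}^{x_{n+1}}\bar m\,\d x\lesssim v_n+v_{n+1},\qquad \ell\,\bar m\gtrsim c_n\quad\text{on }[x_n,x_{n+1}] .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1}: existence. Let $[x',x'']\subset I$. By Dynkin's formula, the Dirichlet problem for $\A$ on this interval has at most one solution, and hence exactly one. If $\A f=-\varphi\le0$ and $f$ vanishes at the endpoints, then $f\ge0$. For a solution $m$ of \eqref{fp}, identity \eqref{green} gives
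\[
\int_{x'}^{x''}\sum_im_i\varphi_i\,\d x=\sum_iA_i(x')f_i'(x')-\sum_iA_i(x'')f_i'(x'').
\]
So $m\ge0$ on the interval whenever $m\ge0$ at the endpoints. In particular, the Dirichlet problem for \eqref{fp} is uniquely solvable.

The solution with boundary values $(\mathbf 1,0)$ has total current $-\sum_iA_i'(x'')\ge0$. The one with boundary values $(0,\mathbf 1)$ has total current $\le0$. A nontrivial nonnegative combination of the two has total current zero. Normalize it in the finite-dimensional solution space of \eqref{fp}, and let the interval increase to $I$. Any limit point is a speed density.

\textbf{Step 2}: the balanced sequence. Let $m^{(n)}$ be the continuous function that equals $m$ at $x_n$, vanishes outside $(x_{n-1},x_{n+1})$, and solves \eqref{fp} on $(x_{n-1},x_n)$ and on $(x_n,x_{n+1})$. By Step 1, $m^{(n)}\ge0$, and $m=m^{(n)}+m^{(n+1)}$ on $[x_n,x_{n+1}]$. Write $J^{(n)}=J[m^{(n)}]$. Since $J[m]$ is continuous,
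\begin{equation}\label{pi}
\pi_n:=J^{(n)}(x_n+)-J^{(n)}(x_n-)=J^{(n-1)}(x_n-)-J^{(n+1)}(x_n+).
\end{equation}
This vector is nonnegative, because $m^{(n\pm1)}$ are nonnegative and vanish at $x_n$. We regard it as a measure on $E_n$.

Integrate \eqref{green} for $m^{(n)}$ over the two intervals. Taking $f$ with $\A f=0$, we find
\[
\pi_nP|_{E_{n+1}}=J^{(n)}(x_{n+1}-),\qquad \pi_nP|_{E_{n-1}}=-J^{(n)}(x_{n-1}+).
\]
So \eqref{pi} is the first condition in \eqref{bal}. The second condition holds because $m$ has total current zero. On $(x_n,x_{n+1})$, the total currents of $m^{(n)}$ and $m^{(n+1)}$ are $c_n$ and $-c_n$.

Taking instead $\A f=-1$ with zero boundary values, we find
\[
\int\sum_im_i^{(n)}\,\d x=\sum_i\pi_n(i)\,\E_{(x_n,i)}\eta\asymp v_n .
\]
Thus the sequence is nonzero, and the first bound in \eqref{local} holds.

\textbf{Step 3}: the pointwise bound. Rescale as in Lemma \ref{lem-reg}. This multiplies the density by $\ell(x_n)$ and leaves the currents unchanged. We then have $|b_i|\le2$, $a_i\le4$, $|a_i'|\le4K$ and $h/2\le x_{n+1}-x_n\le2h$.

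Write $w=m^{(n)}$, and let $A_i,J_i$ refer to $w$. Fix $x\in(x_n,x_{n+1})$ and choose $i$ with $J_i(x)\ge j:=c_n/N$. Suppose that $w_i(x)<j/(16K)$. To the right of $x$, as long as $w_i\le j/(16K)$, the inequality $J_i'\ge-Kw_i$ gives $J_i\ge3j/4$. Hence
\[
A_i'=b_iw_i-J_i\le-j/2,\qquad a_iw_i'=2A_i'-a_i'w_i<0 .
\]
So $w_i$ stays below $j/(16K)$ up to $x_{n+1}$, where $A_i=0$. It follows that $w_i(x)\ge A_i(x)/2\ge j(x_{n+1}-x)/4$.

In either case, $\sum_im_i^{(n)}(x)\gtrsim c_n(x_{n+1}-x)$. By symmetry, $\sum_im_i^{(n+1)}(x)\gtrsim c_n(x-x_n)$. Adding the two bounds completes the proof.
\end{proof}

For a speed density $m$ and $x'\in I$, define
\[
\delta(x')=\sup_{x'<x<x_\infty}\ \int_{x'}^x\frac{\d u}{\ell^2\bar m}\int_x^{x_\infty}\bar m\,\d u .
\]
This function is nonincreasing, and it is finite everywhere or nowhere. Let $\delta_\infty$ and $\lambda_\infty$ be the monotone limits of $\delta(x_0)$ and $\lambda(x_0)$ as $x_0\to x_\infty$.

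\begin{theorem}\label{thm-main}
Let $d=1$, let Assumption A hold on $I=(x_*,x_\infty)$, and let $m$ be any speed density.
\begin{itemize}
\item[(i)] The end is recurrent if and only if $\displaystyle\int_{x_0}^{x_\infty}\frac{\d x}{\ell^2\bar m}=\infty$.
\item[(ii)] It is positive recurrent if and only if $\displaystyle\int_{x_0}^{x_\infty}\bar m\,\d x<\infty$.
\item[(iii)] It is exponentially recurrent if and only if $\delta(x_0)<\infty$. Moreover, there is $C=C(N,K,q_*)$ such that
\[
\frac{C^{-1}}{1+\delta_\infty}\le\lambda_\infty\wedge1\le\frac{C}{1+\delta_\infty}.
\]
\item[(iv)] Suppose that $0$ is an equilibrium and that Assumption A holds on both sides of it. Choose a speed density on each side. If $1/(\ell^2\bar m)$ is integrable near $0$, then the origin is asymptotically stable in probability. Otherwise it is not stable in probability.
\end{itemize}
\end{theorem}

\begin{proof}
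Let $\mu_n$ and $\rho_n$ be the integrals of $\bar m$ and of $1/(\ell^2\bar m)$ over $[x_n,x_{n+1}]$. Lemma \ref{lem-tent} and the Cauchy--Schwarz inequality give
\begin{equation}\label{mr}
c_n\lesssim\mu_n\lesssim v_n+v_{n+1},\qquad h^2/\mu_n\le\rho_n\lesssim1/c_n .
\end{equation}
Neighboring $c_n$ need not be comparable, so we use \eqref{fast}. If $\veps_n=+1$, then $c_k\ge\gamma v_k\ge\gamma c_{k-1}$ for $|k-n|\le2$. In that case $\mu_{n-1}\lesssim c_n\lesssim c_{n+1}$. If $\veps_n=-1$, then $c_{k-1}\ge\gamma v_k\ge\gamma c_k$, and so $\mu_{n+1}\lesssim c_n\lesssim c_{n-1}$. In both cases
\begin{equation}\label{nb}
1/c_n\lesssim\rho_{n-1}+\rho_{n+1},\qquad c_n\lesssim c_{n-1}+c_{n+1}.
\end{equation}
Hence $\sum\rho_n$ and $\sum1/c_n$ converge together, and so do $\sum\mu_n$ and $\sum c_n$. Theorem \ref{thm-comp} now gives (i), (ii) and (iv).

For (iii), the bounds \eqref{mr} and \eqref{nb} show that
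\[
\sum_{0\le k\le n-2}\ \sum_{l\ge n}\frac{c_l}{c_k}\lesssim\delta(x_{-1}),\qquad n\ge2 .
\]
By \eqref{nb} we also have $c_{k+1}/c_k\lesssim1+c_{k+2}/c_k\lesssim1+\delta(x_{-1})$. Therefore
\[
\delta^\sharp\le2\sup_{n\ge0}\sum_{0\le k\le n}\ \sum_{l\ge n}\frac{c_l}{c_k}\lesssim1+\delta(x_{-1}).
\]

In the other direction, \eqref{mr} and Theorem \ref{thm-comp} give, for $n\ge1$,
\[
\int_{x_0}^{x_n}\frac{\d u}{\ell^2\bar m}\int_{x_n}^{x_\infty}\bar m\,\d u\lesssim\delta^\sharp\lesssim\frac1{\lambda(x_0)\wedge1}.
\]
Any $x>x_1$ becomes a level when the base point is moved to a suitable $x_0'\in[x_0,x_1)$. This does not change the constants, and $\lambda(x_0')\ge\lambda(x_0)$. Hence $\delta(x_1)\lesssim1/(\lambda(x_0)\wedge1)$. Altogether,
\[
\frac1{1+\delta(x_{-1})}\lesssim\lambda(x_0)\wedge1\lesssim\frac1{1+\delta(x_1)} .
\]
This proves the criterion in (iii). The estimate follows by letting $x_0\to x_\infty$.
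\end{proof}

\begin{remark}
The three conditions are the classical ones for the reversible scalar diffusion with generator $\bar m^{-1}(\ell^2\bar mf')'$. Its diffusion coefficient involves the drifts, which reflects the spreading caused by switching between different drifts. We do not claim that the speed density is unique; the theorem holds for each one.
\end{remark}

\section{Recurrence and stability of hybrid systems with slowly varying switching}

We now compute the numbers $c_n$, up to bounded factors, when the system varies slowly in a suitable coordinate $y$. Its parameters need not converge, and its averaged drift may change sign infinitely often. Implicit constants may now depend on the system.

\subsection{Explicit criteria}

We consider two classes. In both, $y\to\infty$ at the end, the remaining variables lie in a compact space $F$, and
\[
\A=L_0+L_1\partial_y+L_2\partial_y^2 .
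\]
The operators $L_0,L_1,L_2$ act on functions on $F$, and $L_01=0$. They depend on $y$ through a finite-dimensional parameter $\theta(y)$.
\begin{itemize}
\item[(C1)] $d=1$, $F=\S$, and $y$ is a $C^2$ diffeomorphism of $I$ onto a half-line. The parameter $\theta=(\tilde b_i,\tilde a_i,Q)$ lists the drifts and variances of $y(X_t)$ and the rate matrix. Thus $L_0=Q$, $L_1=\mathrm{diag}(\tilde b_i)$ and $L_2=\mathrm{diag}(\tilde a_i/2)$. Such a parameter is \emph{admissible} if $Q$ is irreducible, and either some $\tilde a_i$ is positive or the $\tilde b_i$ take both signs.
\item[(C2)] $d\ge2$, $F=\mathbb S^{d-1}\times\S$, $y=\pm\log|x|$, and $b_i,\sigma_i$ are positively homogeneous of degree one. The space is divided into finitely many Borel cones, and the rate matrix equals $Q^{(j)}(y)$ on the $j$th cone. The parameter $\theta=(Q^{(j)})_j$ is \emph{admissible} if every $Q^{(j)}$ is irreducible.
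\end{itemize}
Slow variation means the following.
\begin{itemize}
\item[(SV)] There is a $C^3$ curve $\bar\theta(y)$ in a compact set of admissible parameters such that
\[
\cR:=|\theta-\bar\theta|+|\bar\theta'|^2+|\bar\theta''|+|\bar\theta'''|\qquad\text{satisfies}\qquad\sum_{n\ge n_0}\ \sup_{[n,n+1]}\cR<\infty
\]
for some $n_0$.
\end{itemize}

Fix an admissible $\theta$. For $\zeta\in\R$ let $\Psi(\zeta)$ be the principal eigenvalue of $L(\zeta)=L_0+\zeta L_1+\zeta^2L_2$. Let $r>0$ be its eigenfunction, normalized to have average $1$ over $F$. Let $l$ be the left eigenvector with $\langle l,r\rangle=1$. In case (C1) these objects are given by the Perron--Frobenius theorem. In case (C2) they are given by the Krein--Rutman theorem for the cooperative elliptic operator $L(\zeta):W^{2,p}(F)\to L^p(F)$, where $p>d$. The eigenvalue is algebraically simple, so $\Psi,r,l$ are analytic in $(\theta,\zeta)$. At $\zeta=0$ we have $\Psi=0$ and $r=1$. Hence
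\[
\psi(\theta,\zeta)=\Psi/\zeta,\qquad \chi(\theta,\zeta)=(r-1)/\zeta
\]
are analytic as well. The number $\bar b(\theta)=\psi(\theta,0)$ is the averaged drift of $y$ in the system frozen at $\theta$.

We claim that $\Psi''>0$ and that $\Psi(\zeta)\to\infty$ as $|\zeta|\to\infty$. Let $\tilde\A$ be the Doob transform of the frozen generator by $\e^{\zeta y}r$, and put $G=y+\partial_\zeta\log r$. Differentiating the eigenvalue equation twice gives
\[
\tilde\A G=\Psi',\qquad \Psi''=(\tilde\A G^2-2G\tilde\A G)+\tilde\A\,\partial_\zeta^2\log r .
\]
So $\Psi''$ is the stationary mean of the carr\'e du champ of $G$. In case (C2) it is bounded below by ellipticity, since $\partial_yG=1$. In case (C1) it can vanish only if all $\tilde a_i$ are zero and all $\tilde b_i$ are equal, which is excluded. In that case we also have $\Psi\ge\max_i(q_{ii}+\zeta\tilde b_i+\zeta^2\tilde a_i/2)\to\infty$. The claim follows.

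Consequently $\psi(\theta,\cdot)$ has a unique zero $\kappa(\theta)$, the Cram\'er root, and $D(\theta):=\partial_\zeta\psi(\theta,\kappa)$ is positive. The function $\kappa$ is smooth and has the sign of $-\bar b$. On compact sets, $\kappa=-\bar b/D+O(\bar b^2)$. Put $\chi_0(\theta)=\chi(\theta,\kappa(\theta))$. With $l$ evaluated at $\zeta=\kappa$, define a one-form on the parameter space and a potential by
\begin{equation}\label{W}
\omega=\frac1D\big\langle l,\ (L_1+2\kappa L_2)\,\d\chi_0+(L_2\chi_0)\,\d\kappa\big\rangle,\qquad
W(y)=\int^y\big[\kappa(\bar\theta)-\omega_{\bar\theta}(\bar\theta')\big]\,\d u .
\end{equation}

\begin{theorem}\label{thm-wkb}
Let Assumption A hold, and let the system be of class (C1) or (C2) and satisfy (SV). Then the end is
\begin{itemize}
\item[(i)] recurrent if and only if $\int^\infty\e^{W}\d y=\infty$;
\item[(ii)] positive recurrent if and only if $\int^\infty\e^{-W}\d y<\infty$;
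\item[(iii)] exponentially recurrent if and only if $\limsup_{y\to\infty}\bar b(\bar\theta(y))<0$.
\end{itemize}
If these hypotheses hold on each end at the origin, then the origin is (asymptotically) stable in probability if and only if $\int^\infty\e^W\d y<\infty$ for each of these ends.
\end{theorem}

\begin{proof}
We translate $y$ whenever needed, so that statements valid for large $y$ hold for $y\ge-2$. Take the levels $E_n=\{y=n\}$. In case (C1) the coefficients are nearly constant on windows of fixed length. By admissibility, for each sign $\veps$ some regime has $\veps\tilde b_i\ge c$ or $\tilde a_i\ge c$ on such a window. The proof of Lemma \ref{lem-reg} therefore applies in both directions. It also applies in case (C2). So the levels are regular and
\begin{equation}\label{two}
P(z,E_{n\pm1})\ge\gamma,\qquad z\in E_n .
\end{equation}
In particular, $c_n\asymp c_{n+1}$ for any balanced sequence. We shall prove that $c_n\asymp\e^{-W(n)}$.

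\textbf{Step 1}: a subsolution and a supersolution. Let $f=U(y)+U'(y)\Xi(y,\cdot)$, where $U'>0$ and $U''=wU'$. Direct computation gives
\begin{equation}\label{exp}
\frac{\A f}{U'}=L(w)\Xi+(L_1+wL_2)1+(L_1+2wL_2)\Xi_y+w'L_2\Xi+L_2\Xi_{yy}.
\end{equation}
The eigenvalue equation can be written as
\begin{equation}\label{eig}
L(\zeta)\chi+(L_1+\zeta L_2)1=\psi\,r .
\end{equation}

For $0<\veps\le1$ put
\[
\hat\cR(y)=2\sum_n\frac{\sup_{[n,n+1]}\cR}{\cosh(\veps(y-n))}.
\]
This function is integrable, tends to zero and dominates $\cR$. Also $|\hat\cR'|,|\hat\cR''|\le\veps\hat\cR$.

Below, all operators and eigenvalue data are evaluated at $\bar\theta(y)$, and at $\zeta=\kappa$ unless otherwise indicated. Primes denote derivatives in $y$. Set
\[
g=(L_1+2\kappa L_2)\chi_0'+\kappa'L_2\chi_0,\qquad w_1=-\omega(\bar\theta').
\]
By \eqref{W}, $\langle l,g+Dw_1r\rangle=0$. The Fredholm alternative gives a unique $\phi$ with
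\[
L(\kappa)\phi=-(g+Dw_1r),\qquad\langle l,\phi\rangle=0 .
\]
It is linear in $\bar\theta'$, with coefficients that are smooth in $\bar\theta$. For a constant $M$ choose
\[
\rho=\pm M\hat\cR,\qquad w=\kappa+w_1+\rho,\qquad \Xi=\chi(\bar\theta,w)+\phi,
\]
and let $U_\pm$ and $f_\pm$ be the corresponding functions.

Let $\mathcal O$ stand for any term bounded in the supremum norm by a constant times
\[
\cR+(\veps+|\rho|+|\bar\theta'|)|\rho| .
\]
For $y$ so large that $|\rho|\le1$, Taylor's formula gives the following, with constants independent of $M$ and $\veps$:
\begin{gather*}
(\psi r)(\bar\theta,w)=D(w_1+\rho)r+\mathcal O,\qquad L(w)\phi=L(\kappa)\phi+\mathcal O,\\
(L_1+2wL_2)\Xi_y+w'L_2\Xi=g+\mathcal O,\qquad L_2\Xi_{yy}=\mathcal O .
\end{gather*}
In case (C2) we use here that $L_1,L_2$ have order at most one and that $W^{2,p}(F)\subset C^1(F)$. Replacing $\bar\theta$ by $\theta$ in the operators changes \eqref{exp} by $O(\cR)$. By \eqref{exp} and \eqref{eig},
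\[
\A f_\pm/U_\pm'=D\rho\,r+\mathcal O .
\]
Recall that $\cR\le|\rho|/M$. Choose $M$ large, then $\veps$ small, and then restrict to large $y$. We obtain $\A f_+\ge0\ge\A f_-$ almost everywhere. Moreover $U_\pm'\asymp\e^W$, because $\hat\cR$ is integrable. By It\^o's formula, in Krylov's form in case (C2), $f_+$ and $f_-$ evaluated along the process are a local submartingale and a local supermartingale, respectively.

\textbf{Step 2}: crossing probabilities. Put $\xi=\kappa^{-1}\log r$, with $\xi=\chi_0$ when $\kappa=0$. This function is uniformly bounded. For $u$ in a bounded interval, as $y\to\infty$,
\[
f_\pm(y+u,\cdot)-U_\pm(y)=U_\pm'(y)\Big(\int_0^{u+\xi}\e^{\kappa t}\,\d t+o(1)\Big),
\]
where $\kappa$ and $\xi$ are taken at $\bar\theta(y)$. Fix an integer $n_*>2\sup|\xi|+1$. Then $f_\pm(z')-f_\pm(z)\asymp\e^{W(n)}$ for all $z\in E_n$ and $z'\in E_{n+n_*}$. Summing, we get
\[
f_\pm(z')-f_\pm(z)\asymp\int_k^n\e^W\d y,\qquad z\in E_k,\ z'\in E_n,
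\]
whenever $0\le k<n$ are multiples of $n_*$.

Let $R\ge2n_*$ be a multiple of $n_*$. Apply optional stopping to $f_+$ and $f_-$ between $E_0$ and $E_R$. From $E_{n_*}$, the probability of reaching $E_R$ first is comparable to $1/\int_0^R\e^W$. From $E_{R-n_*}$, the probability of reaching $E_0$ first is comparable to $\e^{W(R)}/\int_0^R\e^W$. By \eqref{two}, the same estimates hold from $E_1$ and from $E_{R-1}$, respectively.

\textbf{Step 3}: conclusion. Watch the collapsed chain of Section 2 only at the two points $0$ and $R$. Invariance of $\hat\pi$ gives
\[
c_0\,p_R=c_{R-1}\,\p_{\alpha_R}(Z\text{ hits }E_0\text{ before }E_R).
\]
Hence $c_{R-1}\asymp\e^{-W(R)}$, and so $c_n\asymp\e^{-W(n)}$ for all $n$. Theorem \ref{thm-comp} gives (i), (ii) and the statement on stability.

If $\liminf\kappa>0$, then $\liminf W'>0$, and so $\delta^\sharp<\infty$. Otherwise, for each $t$ there are intervals of length $2t$ on which $W'\le1/t$. Then $\delta^\sharp\gtrsim t^2$ for every large $t$. This proves (iii).
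\end{proof}

\begin{remark}\label{rem-bv}
Suppose that $\theta$ has bounded variation and an admissible limit. Then (SV) holds with $\bar\theta$ a mollification of $\theta$, and
\[
W(y)=\int^y\kappa(\theta(u))\,\d u+O(1).
\]
This includes step rates with infinitely many thresholds and summable jumps. In general the integral of $\omega$ is unbounded. It depends on the path of the parameters and not on their speed, and it is analogous to the geometric pump current of Sinitsyn and Nemenman \cite{SN}.
\end{remark}

\subsection{Examples}

\begin{example}
Consider the system of \cite[Example 4.6]{SWW}. For small $x>0$ it reads
\[
\d X_t=b_{\La_t}X_t^p\,\d t+\sigma_{\La_t}X_t^q\,\d B_t,\qquad 1<p\le2q-1,
\]
with a constant irreducible rate matrix $Q$. Assume that all $\sigma_i\ne0$. Let $\pi$ be the invariant law of $Q$, and put $\bar a=\sum_i\pi_i\sigma_i^2$. The results of \cite{SWW} leave open the borderline cases
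\[
\sum_i\pi_ib_i=0\quad(p<2q-1),\qquad \sum_i\pi_ib_i=\bar a/2\quad(p=2q-1).
\]
In the first case let $\Delta=\sum_i\pi_ib_iu_i$, where $Qu=-b$. In these borderline cases, the origin, approached from the right, is:
\begin{itemize}
\item[(1)] unstable if $p<q$ and $b\ne0$;
\item[(2)] asymptotically stable if $p=q$ and $\bar a>2(q-1)\Delta$, and unstable if $p=q$ and $\bar a\le2(q-1)\Delta$;
\item[(3)] asymptotically stable if $q<p<2q-1$;
\item[(4)] unstable if $p=2q-1$.
\end{itemize}
If $b=0$, then $p$ plays no role and (2) applies.
\end{example}

To see this, put $s=p\wedge q$ and $y=x^{1-s}/(s-1)$. Then
\[
\tilde b_i=-b_ix^{p-s}+\tfrac s2\sigma_i^2x^{2q-s-1},\qquad \tilde a_i=\sigma_i^2x^{2q-2s},
\]
and Remark \ref{rem-bv} applies. In case (1) the averaged drift is integrable in $y$, so $W$ is bounded. In cases (2), (3) and (4), the expansion $\kappa=-\bar b/D+O(\bar b^2)$ gives, respectively,
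\[
\kappa=-\frac{q\bar a}{(q-1)(\bar a+2\Delta)\,y}+O(y^{-2}),\qquad
\kappa\sim-\frac q{(q-1)\,y},\qquad
\kappa=-\frac1y+O(y^{-2}).
\]
The assertions follow from Theorem \ref{thm-wkb}(i) and Theorem \ref{thm-comp}(iv).

\begin{example}
Let $N=3$ and
\[
\d X_t=(\tilde b_{\La_t}+1)X_t\,\d t+\sqrt2\,X_t\,\d B_t,\qquad \tilde b=(1,-1,0).
\]
In the coordinate $y=\log x$ the drifts are $\tilde b_i$ and the variances equal $2$. For large $y$ put
\[
\varphi=y^{1/3},\qquad u=2+\cos\varphi,\qquad k=4+\sin\varphi-\cos\varphi,\qquad \epsilon=y^{-3/4},
\]
and take
\[
q_{12}=q_{21}=0,\qquad q_{13}=q_{23}=\frac2u,\qquad q_{31}=\frac{2(1-\epsilon)}{uk},\qquad q_{32}=\frac{2(1+\epsilon)}{uk}.
\]
The invariant law of $Q(x)$ is proportional to $(1-\epsilon,1+\epsilon,k)$, so the averaged drift is negative at every point. Consider any step approximation with finitely many thresholds whose last value is one of the matrices $Q(x)$. By Theorem \ref{thm-wkb}(iii), it is exponentially recurrent at $+\infty$. The system itself is transient.
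\end{example}

Indeed, (SV) holds with $\bar\theta=\theta$. At $\epsilon=0$ we have $\kappa=0$ and $D=1+u/(k+2)$, and $\chi_0=(u/2,-u/2,0)$ up to a constant vector. So
\[
\omega=\frac{\d u}{u+k+2}=-\frac{\sin\varphi}{8+\sin\varphi}\,\d\varphi .
\]
The mean of the coefficient of $\d\varphi$ over a period is $c_*=8/\sqrt{63}-1>0$. Restoring $\epsilon$ changes $W'$ by $O(y^{-3/4})$. Hence
\[
W(y)=-c_*y^{1/3}+O(y^{1/4}),
\]
and $\e^W$ is integrable. If we change the signs of $\epsilon$ and of $\sin\varphi$ in $k$, then $W(y)=c_*y^{1/3}+O(y^{1/4})$. The system is then positive recurrent at $+\infty$, although each of its frozen systems is transient.

\end{document}
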